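# Lossless Hierarchical Representations of Asymmetric Networks that are Mean-Square Stable on Most Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Single linkage represents a finite weighted directed network by an ultranetwork, and is stable when every weight changes slightly. However, a single corrupted node can destroy its output. We construct methods that return every ultranetwork unchanged and are stable under perturbations that are small only in mean square. The bounds do not depend on the number of nodes. For each ε > 0, the first method flags at most an ε-fraction of the pairs in each network, and is Lipschitz on the unflagged pairs with a constant polynomial in 1/ε. For weights in [0,1], the second method attains any prescribed Hölder exponent below 1, outside a set of pairs whose measure tends to zero with the perturbation. It is therefore Hölder continuous, with a small exponent, in the network Gromov–Wasserstein distance. We also show that a size-independent Lipschitz bound is impossible if the exceptional set must vanish with the perturbation.**

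## I. Introduction

A hierarchical summary of a network should meet two requirements. If the network is already a hierarchy, the summary should lose nothing. If two networks are close, their summaries should be close. Smith, Chowdhury and Mémoli [1] studied these questions for arbitrary square matrices. In that setting the role of a dendrogram is played by an *ultranetwork*, a possibly asymmetric matrix satisfying the strong triangle inequality. They proved that their network single linkage method (nSLHC) is 1-Lipschitz in $\ell^\infty$, and bounded its $\ell^\infty$ distortion.

An $\ell^\infty$ guarantee says nothing once a few entries are badly wrong. Take $n$ nodes with weight 0 on the diagonal and 1 elsewhere, and replace the row and column of one node by zeros. Fewer than $2n$ entries have changed, yet every off-diagonal entry of the nSLHC output falls from 1 to 0. The network Gromov–Wasserstein distance [4], which measures differences in mean square, regards these two inputs as close. We ask whether any lossless method is stable in this sense, uniformly in the size of the network.

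Asymmetry makes the question harder. A symmetric ultranetwork is described by a tree. An asymmetric one can have order $n^2$ free entries, since the weights from one half of the nodes to the other may be arbitrary. A lossless method must retain all these entries, so it cannot simply average over neighborhoods. It must also prevent any one of them from controlling many others.

Our main result is that both can be done on all but a prescribed fraction of the pairs. The stability bound is linear, and it needs no assumption on the size, symmetry or range of the weights. For bounded weights, a variant lets the exceptional fraction tend to zero with the perturbation, at the price of an arbitrarily small loss in the exponent. We prove that some loss is unavoidable.

These are existence results, and we make no claim about running time. We also do not determine the best Hölder exponent when no pairs may be excluded. Complete proofs are in the Appendix.

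## II. Preliminaries

A *measure network* $(X,\omega,\mu)$ consists of a finite set $X$, a function $\omega:X\times X\to\mathbb R$, and a probability measure $\mu$ of full support. We write $\mathbf P=\mu\otimes\mu$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbf P)$, or of $L^2(\mu)$ for functions of one node. For a set $A$ of pairs, put $\|f\|_{\setminus A}:=\|f\,\mathbf 1_{A^c}\|$. We write $[r]:=\min(1,\max(0,r))$. The letter $C$ denotes absolute constants, which may change from line to line.

A weight function $u$ is an *ultranetwork* if
$$u(x,z)\le\max\big(u(x,y),u(y,z)\big)\quad\text{for all }x,y,z\in X.$$
Equivalently, every relation $\{u\le s\}$ is transitive. This property is preserved by nondecreasing functions and by pointwise suprema.

A *splitting* of $(X,\mu)$ is a finite probability space $(Z,\nu)$ of full support, together with a map $\pi:Z\to X$ such that $\pi_*\nu=\mu$. It carries the weights $\pi^*\omega(z,z'):=\omega(\pi z,\pi z')$.

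A *method* assigns to each measure network an ultranetwork $\mathcal R\omega$ on the same nodes, with $\mathcal R\pi^*\omega=\pi^*\mathcal R\omega$ for every splitting. In particular, it does not depend on node labels. A method is *lossless* if $\mathcal Ru=u$ for every ultranetwork $u$.

We measure how far a network is from being hierarchical by
$$D(\omega):=\inf\|\pi^*\omega-u\|,$$
where the infimum runs over all splittings and all ultranetworks $u$ on them.

### A. Stability of hierarchical clustering methods

Carlsson and Mémoli [2] proved that single linkage is Gromov–Hausdorff stable, and that average and complete linkage are not. Directed versions of single linkage appear in [3] and [1]. The effect of sparse perturbations on single linkage is studied in [7]. Losslessness appears as an axiom in [16], and continuous retractions onto tree metrics were studied by Moulton and Steel [6].

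For symmetric data, robust forms of linkage have recovery guarantees under assumptions on the input [8], [9]. Stability with respect to the measure can also be obtained by adding a density parameter to the output [10], [11]. The fitting algorithms of [12], [13] control the distance from input to output, rather than the distance between two outputs. We know of no earlier size-independent mean-square stability bound for a lossless method on asymmetric networks.

We borrow three ideas from this literature. Relaxing each threshold graph to a function satisfying the triangle inequality follows [12], [13]. Requiring chains to pass through sets of substantial mass is in the spirit of [8], [9]. Guarantees that exempt an $\varepsilon$-fraction of pairs come from embeddings with slack [14], [15].

## III. The Hub Linkage Method

Fix a *width* $\lambda>0$ and a *mass* $\theta\in(0,\frac12]$. For a function $f$ on pairs and probability measures $K,K'$ on $X$, we write $f(x,K)$, $f(K,y)$ and $f(K,K')$ for the corresponding averages.

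**Relaxation.** Let $\mathcal C$ be the closed convex set of functions $\rho:X\times X\to[0,1]$ with $\rho(x,z)\le\rho(x,y)+\rho(y,z)$ for all $x,y,z$. Let $\Pi$ be the nearest-point projection onto $\mathcal C$ in $L^2(\mathbf P)$. For $s,t\in\mathbb R$, set
$$g_s:=\Big[\frac{\omega-s}{\lambda}\Big],\qquad \rho_t:=\frac1\lambda\int_t^{t+\lambda}\Pi g_s\,ds\ \in\mathcal C .$$

**Rounding.** Define
$$\phi_t(x):=\frac{\rho_t(x,\mu)-\rho_t(\mu,x)}{32},\qquad \zeta_t(x,y):=\rho_t(x,y)+\phi_t(x)-\phi_t(y).$$
Then $\zeta_t$ satisfies the triangle inequality, and $|\zeta_t-\rho_t|\le\frac1{16}$. Note that $\zeta_t$ may be negative.

A *hub* is a probability measure $K\le\mu/\theta$. Put
$$h_t(x,y):=\inf\ \max\Big\{\zeta_t(x,K_1),\ \tfrac12\zeta_t(K_1,K_2),\dots,\tfrac12\zeta_t(K_{m-1},K_m),\ \zeta_t(K_m,y)\Big\},$$
where the infimum is over all $m\ge1$ and all hubs $K_1,\dots,K_m$. A pair can be linked at resolution $t$ in two ways: directly, when $\zeta_t$ is negative, or through hubs, when $h_t$ is small. The failure of both is recorded by
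$$w_t:=\min\big([1+\zeta_t/\theta],\ [64h_t-1]\big),\qquad v_t:=[3w_t-1].$$

**Assembly.** The output is
$$\mathcal R_{\lambda,\theta}\,\omega(x,y):=\sup\Big\{t+\lambda-\frac{\lambda}{v_t(x,y)}\ :\ v_t(x,y)>0\Big\}.\tag{1}$$

**Proposition 1.** *The map $\mathcal R_{\lambda,\theta}$ is a method. It sends symmetric networks to symmetric ultranetworks.*

We *flag* a pair $(x,y)$ unless
$$v_t(x,y)=1\ \text{ for all }t\le\omega(x,y)-3\lambda,\qquad v_t(x,y)=0\ \text{ for all }t\ge\omega(x,y)+\lambda .$$
Let $B_{\lambda,\theta}(\omega)$ be the set of flagged pairs. By (1),
$$\omega-3\lambda\le\mathcal R_{\lambda,\theta}\,\omega\le\omega+\lambda\quad\text{outside }B_{\lambda,\theta}(\omega).\tag{2}$$

### A. Stability and Error Bounds

We obtain lossless methods by letting the width shrink with $D(\omega)$. Our main theorem is the following.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a lossless method $\mathcal R_\varepsilon$ with the following property. To each measure network it attaches a set $B(\omega)$ of pairs with $\mathbf P(B(\omega))\le\varepsilon$, and any two weight functions on the same $(X,\mu)$ satisfy*
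$$\|\mathcal R_\varepsilon\omega-\mathcal R_\varepsilon\omega'\|_{\setminus(B(\omega)\cup B(\omega'))}\le C\varepsilon^{-7}\,\|\omega-\omega'\| .$$
*Moreover, $|\mathcal R_\varepsilon\omega-\omega|\le C\varepsilon^{-4}D(\omega)$ at every pair outside $B(\omega)$.*

For example, take $\varepsilon=1/8$ and apply Chebyshev's inequality. The median change in the output is then at most an absolute constant times the root mean square change in the input. For nSLHC, the example in §I makes this ratio of order $\sqrt n$.

Theorem 2 gives no control on flagged pairs, however small the perturbation. For bounded weights, the exceptional set can be made to vanish with the perturbation.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a lossless method $\mathcal R^\gamma$, with input and output weights in $[0,1]$, that has the following property. Let $\omega,\omega'$ be two such inputs on $(X,\mu)$, and let $\eta=\|\omega-\omega'\|$. Then there is a set $A$ of pairs with*
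$$\mathbf P(A)\le C\eta^{\gamma^2/27}\qquad\text{and}\qquad\|\mathcal R^\gamma\omega-\mathcal R^\gamma\omega'\|_{\setminus A}\le C\eta^{1-\gamma}.$$

*Sketch of proof.* The projection $\Pi$ is 1-Lipschitz. The infimum defining $h_t$ involves only averages over hubs, which a mean-square perturbation changes little, whatever the length of the chain. So $w_t$ is stable, simultaneously for all $t$.

To bound the flagged set, it therefore suffices to examine an exact ultranetwork. There, neither linking rule creates a link more than $2\lambda$ too early. A true link is missed only if, at some resolution, its endpoints have nearly the same neighbors and almost no nodes lie between them. A count of 4-cycles shows that few pairs ever have this property, although each pair may choose its own resolution. We keep $\theta$ fixed for Theorem 2, and let it shrink slowly with $D(\omega)$ for Theorem 3. □

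### B. Optimality

**Theorem 4.** *For every $L\ge1$ there is a probability space $(X,\mu)$ with $L+1$ points on which every lossless method has Lipschitz constant at least $\sqrt L/4$ in $\|\cdot\|$. This holds even for weights in $[0,1]$.*

On a fixed finite space, any set of sufficiently small measure is empty. Hence the constant in Theorem 2 must tend to infinity as $\varepsilon\to0$. For the same reason, the exponent $1-\gamma$ in Theorem 3 cannot be replaced by 1, however slowly $\mathbf P(A)$ is allowed to tend to zero with $\eta$. We have not optimized the other exponents.

## IV. Treegrams and the Gromov–Wasserstein Distance

Networks on different node sets are compared by the distance of [4], which extends that of [5]:
$$d_{\mathcal N,2}(X,Y):=\tfrac12\min_\nu\|\omega_X-\omega_Y\|_{L^2(\nu\otimes\nu)}.$$
Here $\nu$ ranges over the couplings of $\mu_X$ and $\mu_Y$. The support of a coupling is a splitting of both networks. Since methods commute with splittings, Theorems 2 and 3 apply on an optimal coupling with $\eta=2d_{\mathcal N,2}(X,Y)$.

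Symmetric ultranetworks correspond exactly to the *treegrams* of [1, Theorem 6]. The map $\mathcal Su(x,y)=\max(u(x,y),u(y,x))$ therefore turns our outputs into treegrams.

**Corollary 5.** *There is a lossless method $\mathcal R$ on measure networks with weights in $[0,1]$ such that, for any two of them,*
$$d_{\mathcal N,2}(\mathcal RX,\mathcal RY)\le C\,d_{\mathcal N,2}(X,Y)^{1/57}.$$
*The same bound holds for the treegram-valued method $\mathcal S\circ\mathcal R$, which fixes every symmetric ultranetwork in this class.*

## V. An Application to a Corrupted Social Network

**Scenario:** As in [1, §V], let $\omega(i,j)\in[0,1]$ be the time at which person $i$ first obtains a link to person $j$, and let $\mu$ be uniform. We observe a version $\omega'$, also with values in $[0,1]$. All records involving an $\alpha$-fraction of the people are arbitrary, and the remaining errors have norm at most $\sigma$.

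**Goal:** To recover from $\omega'$ the hierarchy that the same method would have produced from $\omega$.

**Procedure:** Apply $\mathcal R_\varepsilon$ to $\omega'$. This requires no knowledge of $\alpha$, $\sigma$ or the affected people.

**Results:** We have $\|\omega-\omega'\|\le\sigma+\sqrt{2\alpha}$. By Theorem 2, the two outputs differ by at most $C\varepsilon^{-7}(\sigma+\sqrt{2\alpha})$ in norm, outside a $2\varepsilon$-fraction of the pairs. If $\omega$ is an ultranetwork, this bounds the error in recovering $\omega$ itself. In contrast, one person who falsely reports immediate contact with everyone, in both directions, can make the nSLHC output identically zero.

## VI. Appendix

**Proposition 1.** *The map $\mathcal R_{\lambda,\theta}$ is a method. It sends symmetric networks to symmetric ultranetworks.*

*Proof.* We first show that $w_t$ is an ultranetwork, dropping the index $t$. Write $w=\min(a,b)$, where $a=[1+\zeta/\theta]$ and $b=[64h-1]$. Let $r=\max(w(x,y),w(y,z))$. We may assume $r<1$, so that $a\le r$ implies $\zeta<0$. There are three cases.

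1. Both pairs have $a\le r$. Then $\zeta(x,z)\le\zeta(x,y)+\zeta(y,z)\le\zeta(x,y)$, so $a(x,z)\le r$.
2. Both pairs have $b\le r$. Since $\frac12\zeta(K,K')\le\max(\zeta(K,y),\zeta(y,K'))$, concatenating chains gives $h(x,z)\le\max(h(x,y),h(y,z))$. So $b(x,z)\le r$.
3. We have $a(x,y)\le r$ and $b(y,z)\le r$. Then $\zeta(x,K)\le\zeta(y,K)$ for every $K$, so $h(x,z)\le h(y,z)$ and $b(x,z)\le r$. The other mixed case is symmetric.

For each $t$, the expression in (1), read as $-\infty$ when $v_t=0$, is a nondecreasing function of $w_t$. Hence the supremum satisfies the strong triangle inequality. It is finite, because
$$v_t\equiv0\ \text{ for }t\ge\max\omega,\qquad v_t\equiv1\ \text{ for }t\le\min\omega-2\lambda.\tag{3}$$
Indeed, $\rho_t$, $\zeta_t$ and $h_t$ are identically 0 in the first case and identically 1 in the second.

Let $\pi:Z\to X$ be a splitting. Averaging over pairs of fibers sends $\mathcal C(Z)$ into $\pi^*\mathcal C(X)$ and does not increase the distance to $\pi^*g_s$. Hence $\Pi$ commutes with $\pi^*$. Hubs on $Z$ push forward to hubs on $X$, and every hub on $X$ arises in this way. Thus $v_t$, the output and the flagged set all commute with $\pi^*$.

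Finally, $\Pi$ commutes with transposition. For symmetric $\omega$ we therefore have $\phi_t=0$, and $\zeta_t$ and $h_t$ are symmetric. □

**Lemma 6.** *The quantity $D$ is invariant under splitting, satisfies $|D(\omega)-D(\omega')|\le\|\omega-\omega'\|$, and vanishes exactly on ultranetworks.*

*Proof.* Any two splittings of $X$ have a common splitting, obtained by coupling them independently over each node of $X$. This gives invariance. The Lipschitz bound is the triangle inequality, and clearly $D=0$ on ultranetworks.

Conversely, fix $x_1,x_2,x_3\in X$ and an ultranetwork $u$ on a splitting. Draw independent random points $z_i$ from the fibers over $x_i$. Then
$$\omega(x_1,x_3)-\max\big(\omega(x_1,x_2),\omega(x_2,x_3)\big)\le\sum_{i<j}|\pi^*\omega-u|(z_i,z_j).$$
The right side has expectation at most $3\|\pi^*\omega-u\|/\min_x\mu(x)$. If $D(\omega)=0$, the left side is therefore at most 0. □

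**Stability of the rounding.** Say that parameters $(\lambda,\theta)$ and $(\lambda',\theta')$ are *$\delta$-close* if $0\le\delta\le1$ and both $\lambda/\lambda'$ and $\theta/\theta'$ lie in $[(1+\delta)^{-1},1+\delta]$. Primes denote objects built from $(\omega',\lambda',\theta')$.

**Lemma 7.** *Suppose the parameters are $\delta$-close. Put $\eta=\|\omega-\omega'\|$ and $F=\sup_t|w_t-w'_t|$. Then*
$$\|F\|\le\frac C\theta\Big(\frac\eta\lambda+\delta\Big).$$

*Proof.* For real $p,p'$, the function $s\mapsto\big|[(p-s)/\lambda]-[(p'-s)/\lambda]\big|$ has integral $|p-p'|$ and is bounded by $|p-p'|/\lambda$. Replacing $\lambda$ by $\lambda'$ changes $[(p'-s)/\lambda]$ by at most $\delta$, and only on an interval of length at most $2\lambda$. Therefore
$$\Big(\frac1\lambda\int_{\mathbb R}\|g_s-g'_s\|^2\,ds\Big)^{1/2}\le\frac\eta\lambda+2\delta.$$
The averages of a $[0,1]$-valued function over $[t,t+\lambda]$ and $[t,t+\lambda']$ differ by at most $\delta$. By Cauchy–Schwarz, at each pair,
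$$\sup_t|\rho_t-\rho'_t|\le\delta+\Big(\frac1\lambda\int_{\mathbb R}|\Pi g_s-\Pi g'_s|^2\,ds\Big)^{1/2}.$$
Since $\Pi$ is 1-Lipschitz, the left side has norm at most $\eta/\lambda+3\delta$. Row and column averages do not increase norms, so $E:=\sup_t|\zeta_t-\zeta'_t|$ satisfies
$$\|E\|\le2(\eta/\lambda+3\delta).$$

The density of a hub has norm at most $\theta^{-1/2}$. For all hubs $K,K'$, this gives
$$E(x,K)\le\frac{\|E(x,\cdot)\|}{\sqrt\theta},\qquad E(K,y)\le\frac{\|E(\cdot,y)\|}{\sqrt\theta},\qquad E(K,K')\le\frac{\|E\|}\theta .$$
With $\theta$ fixed, replacing $\zeta_t$ by $\zeta'_t$ thus changes $h_t(x,y)$ by at most the sum of these three bounds. As a function of $(x,y)$, that sum has norm at most $3\|E\|/\theta$.

Next we change the mass. Let $\theta_1\le\theta_2$ be the two masses. Every $\theta_2$-hub is a $\theta_1$-hub. If $K$ is a $\theta_1$-hub and $r=\min(1,2\delta)$, then $(1-r)K+r\mu$ is a $\theta_2$-hub. This is clear for $r=1$. Otherwise it follows from
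$$2\delta(\theta_1^{-1}-1)\ge\delta\theta_1^{-1}\ge\theta_1^{-1}-\theta_2^{-1}.$$
This replacement changes each average of $\zeta'_t$ by at most $C\delta$. Hence the change of mass moves $h'_t$ by at most $C\delta$.

Finally, $\big|[1+\zeta_t/\theta]-[1+\zeta'_t/\theta']\big|\le E/\theta+\delta$. Combining the estimates proves the lemma. □

**Few related pairs are ever near twins.** Let $u$ be an ultranetwork. We say that $x\to y$ *at time $s$* if $u(x,y)\le s$. This relation is transitive and grows with $s$. Let $N_s(x,y)$ be the set of nodes $z$ for which at least one of the following statements fails at time $s$:

- (a) if $z\to y$, then $z\to x$;
- (b) if $x\to z$, then $y\to z$;
- (c) $x\to z$ and $z\to y$ do not both hold.

For $\alpha>0$, let $T_\alpha$ be the set of pairs $(x,y)$ such that $\mu(N_s(x,y))\le\alpha$ for some $s\ge u(x,y)$.

**Lemma 8.** *For every ultranetwork, $\mathbf P(T_\alpha)\le\alpha+2\alpha^{1/3}$.*

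*Proof.* For each $(x,y)\in T_\alpha$, choose such a time $s(x,y)$ and write $N(x,y)$ for the corresponding set. Let $T^0$ consist of the pairs in $T_\alpha$ for which $y\to x$ at time $s(x,y)$. Let $T^1=T_\alpha\setminus T^0$.

Fix $x$. Among the nodes $y$ with $(x,y)\in T^0$, if there are any, choose $y^*$ with the latest time. At that time every such $y$ satisfies $x\to y\to x\to y^*$, and so lies in $N(x,y^*)$. Hence $\mathbf P(T^0)\le\alpha$.

Put $p=\mathbf P(T^1)$. Consider the quadruples $(x,x',y,y')$ for which all of $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$ lie in $T^1$. By two applications of Cauchy–Schwarz, they have measure at least $p^4$.

We claim that in each such quadruple, the set $N$ of one of the four pairs contains one of the two remaining entries. Each of these eight events has measure at most $p\alpha$. The claim therefore gives $p^4\le8p\alpha$, which proves the lemma.

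Suppose the claim fails. Then (a)–(c) hold for each of the four pairs at its own time, with $z$ equal to either remaining entry. Relabel so that $s(x,y)$ is the latest of the four times. At that time $x'\to y$ and $x\to y'$. By (c), neither $x\to x'$ nor $y'\to y$ holds then, or at any earlier time.

If $s(x,y')\le s(x',y')$, then (a) for $(x',y')$ gives $x\to x'$. If $s(x',y)\le s(x',y')$, then (b) for $(x',y')$ gives $y'\to y$. Both are excluded, so $x'\to y'$ holds at both times $s(x,y')$ and $s(x',y)$. By (a) for $(x,y')$ and (b) for $(x',y)$,
$$x'\to x\ \text{ at time }s(x,y'),\qquad y\to y'\ \text{ at time }s(x',y).$$
If $s(x,y')\le s(x',y)$, apply (b) to $(x',y)$ with $z=x$. Otherwise, apply (a) to $(x,y')$ with $z=y$. In either case $y\to x$ holds by time $s(x,y)$. This contradicts $(x,y)\in T^1$. □

**Lemma 9.** *Let the input be an ultranetwork $u$, and put $\alpha=6401\,\theta$.*

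1. *If $t\le u(x,y)-2\lambda$, then $w_t(x,y)=1$.*
2. *If $t\ge u(x,y)$ and $(x,y)\notin T_\alpha$, then $w_t(x,y)=0$.*

*Proof.* Each $g_s$ is a nonnegative ultranetwork, so $\Pi g_s=g_s$. Let $S=t+\lambda(U_1+U_2)$, with $U_1,U_2$ independent and uniform on $[0,1]$. Then
$$\rho_t(z,z')=\Pr\big(S<u(z,z')\big).$$
In particular, $\rho_t$ is an ultranetwork.

(1) Here $\rho_t(x,y)=1$, so $\zeta_t(x,y)>0$. It remains to show that $h_t(x,y)\ge\frac1{32}$. Suppose not. Since $|\zeta_t-\rho_t|\le\frac1{16}$, there is a chain of hubs for which $\rho_t(x,K_1)$, every $\rho_t(K_i,K_{i+1})$, and $\rho_t(K_m,y)$ are all less than $\frac18$.

Let $W=\{z:\rho_t(x,z)<1\}$. Then $y\notin W$, and $\rho_t=1$ on $W\times W^c$ by the strong triangle inequality. We have $K_1(W)>\frac78$. Also $K_i(W)K_{i+1}(W^c)<\frac18$, so $K_i(W)>\frac12$ implies $K_{i+1}(W)>\frac34$. By induction, $\rho_t(K_m,y)\ge K_m(W)>\frac12$, a contradiction.

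(2) Here $\rho_t(x,y)=0$. For $s\ge t$, evaluate the relations at time $s$ and put
$$\Gamma_s:=\mu\{z:z\to y,\ z\not\to x\}+\mu\{z:x\to z,\ y\not\to z\}.$$
Since $x\to y$ at all these times, transitivity gives $\zeta_t(x,y)=-\frac1{32}\mathbb E\,\Gamma_S$. If $\mathbb E\,\Gamma_S\ge32\theta$, then $w_t(x,y)=0$.

Suppose instead that $\mathbb E\,\Gamma_S<32\theta$. Since $\Pr(S\le t+\lambda/10)=\frac1{200}$, some $s\in[t,t+\lambda/10]$ has $\Gamma_s\le6400\,\theta$. As $(x,y)\notin T_\alpha$, the set $I=\{z:x\to z\to y\text{ at time }s\}$ has measure greater than $\theta$. Thus $K=\mu(\cdot\mid I)$ is a hub, and both $\rho_t(x,K)$ and $\rho_t(K,y)$ are at most $\frac1{200}$.

The triangle inequality gives $\phi_t(z)-\phi_t(z')\le\frac1{16}\rho_t(z,z')$, so $\zeta_t\le\frac{17}{16}\rho_t$. Hence $h_t(x,y)<\frac1{64}$ and $w_t(x,y)=0$. □

**Lemma 10.** *If $D(\omega)>0$ and $\lambda=\theta^{-4/3}D(\omega)$, then $\mathbf P(B_{\lambda,\theta}(\omega))\le C\theta^{1/3}$.*

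*Proof.* After passing to a splitting, there is an ultranetwork $u$ with $\|\omega-u\|\le2\theta^{4/3}\lambda$. Apply Lemma 7 to $\omega$ and $u$ with $\delta=0$. This gives $\|F\|\le C\theta^{1/3}$.

By Lemma 9 and the definition of $v_t$, a pair is unflagged if it lies outside $T_{6401\theta}$ and satisfies $F\le\frac13$ and $|\omega-u|\le\lambda$. By Lemma 8 and Chebyshev's inequality, these conditions fail on sets of measure at most $C\theta^{1/3}$, $C\theta^{2/3}$ and $4\theta^{8/3}$, respectively. □

**Lemma 11.** *Suppose the parameters are $\delta$-close, and let $\eta=\|\omega-\omega'\|$. Let $R,R'$ be the two outputs and $B,B'$ the two flagged sets. Then*
$$\|R-R'\|_{\setminus(B\cup B')}\le C(\eta+\lambda\delta)/\theta.\tag{4}$$
*If the input weights lie in $[0,1]$ and $\lambda\le3$, then also*
$$\big\|[R]-[R']\big\|\le C(\eta+\lambda\delta)/(\theta\lambda^2).\tag{5}$$

*Proof.* Put $G=3F$, so that $|v_t-v'_t|\le G$ for all $t$. Fix a pair and a number $q\ge1$. Suppose that, at this pair, the two suprema in (1) can be restricted to $v_t\ge1/q$ and $v'_t\ge1/q$, respectively.

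If $G\le1/(2q)$, then whenever one of $v_t,v'_t$ is at least $1/q$, the other is at least $1/(2q)$. Comparing the terms of (1) at such $t$ gives
$$|R-R'|\le2\lambda q^2G+2\lambda q\delta.\tag{6}$$

Outside $B\cup B'$ we may take $q=5$, because a term with $0<v_t<\frac15$ is smaller than $\omega-3\lambda\le R$. Where $G>\frac1{10}$, we use (2) instead of (6):
$$|R-R'|\le|\omega-\omega'|+9\lambda\le|\omega-\omega'|+90\lambda G.$$
Taking norms and using Lemma 7 proves (4).

For weights in $[0,1]$, (3) shows that $R\ge-2\lambda$ and that only $t<1$ contributes. Terms with $1/v_t>3+1/\lambda$ can therefore be discarded, and likewise for the primed input. So we may take $q=11/\lambda$ at every pair. Where $G>1/(2q)$, we have $|[R]-[R']|\le1\le2qG$. Together with (6), this gives $|[R]-[R']|\le C(G/\lambda+\delta)$ everywhere. Lemma 7 now proves (5). □

**Proof of Theorem 2.** Let $\theta=c\,\varepsilon^3$, with the absolute constant $c\le\frac12$ small enough that the bound in Lemma 10 is at most $\varepsilon$. Put $\lambda=\theta^{-4/3}D(\omega)$. If $D(\omega)>0$, define
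$$\mathcal R_\varepsilon\omega:=\mathcal R_{\lambda,\theta}\,\omega,\qquad B(\omega):=B_{\lambda,\theta}(\omega).$$
If $D(\omega)=0$, set $\mathcal R_\varepsilon\omega:=\omega$ and $B(\omega):=\varnothing$. By Proposition 1 and Lemma 6, this is a lossless method. The bound on $|\mathcal R_\varepsilon\omega-\omega|$ follows from (2).

Let $\eta=\|\omega-\omega'\|$, and assume $D:=D(\omega)\le D':=D(\omega')$.

If $D\le\eta$, then $D'\le2\eta$. By (2), the difference of the outputs on unflagged pairs has norm at most $\eta+3\lambda+3\lambda'\le C\theta^{-4/3}\eta$.

If $D>\eta$, the parameters are $\delta$-close with $\delta=\eta/D$, and $\lambda\delta=\theta^{-4/3}\eta$. Then (4) gives the bound $C\theta^{-7/3}\eta\le C\varepsilon^{-7}\eta$. □

**Proof of Theorem 3.** Put $\beta=\gamma/3$. For $D=D(\omega)>0$, define
$$\theta:=\tfrac12D^\beta,\qquad\lambda:=\theta^{-4/3}D,\qquad\mathcal R^\gamma\omega:=[\mathcal R_{\lambda,\theta}\,\omega].$$
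Since $D\le1$, we have $\theta\le\frac12$ and $\lambda=2^{4/3}D^{1-4\beta/3}\le3$. For $D=0$, return $\omega$ and flag nothing. This defines a lossless method. Truncation to $[0,1]$ preserves both (2) and (4).

We may assume $0<\eta\le1$ and $D\le D':=D(\omega')$. There are three cases.

*Case 1: $D\le\eta$.* Then $D'\le2\eta$. Take $A=B\cup B'$. Lemma 10 gives $\mathbf P(A)\le C\eta^{\beta/3}$. By (2), the norm outside $A$ is at most $C\eta^{1-4\beta/3}$.

*Case 2: $\eta<D\le\eta^\beta$.* The parameters are $\delta$-close with $\delta=\eta/D$. Take $A=B\cup B'$, so that $\mathbf P(A)\le CD^{\beta/3}\le C\eta^{\beta^2/3}$. By (4), the norm outside $A$ is at most $C\theta^{-7/3}\eta\le C\eta^{1-7\beta/3}$.

*Case 3: $D>\eta^\beta$.* Again the parameters are $\delta$-close with $\delta=\eta/D$. Take $A=\varnothing$. By (5), the full norm is at most
$$C\eta\,\theta^{-7/3}\lambda^{-2}=C\eta\,\theta^{1/3}D^{-2}\le C\eta^{1-2\beta}.$$

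In every case $\mathbf P(A)\le C\eta^{\gamma^2/27}$, and the norm outside $A$ is at most $C\eta^{1-\gamma}$. □

**Proof of Theorem 4.** Let $X=\{x,y_1,\dots,y_L\}$, with $\mu(x)=\sigma$ and $\mu(y_k)=m4^k$, where $m$ normalizes the measure. Choose $\sigma$ so small that $L\sqrt{\sigma/m}\le2^{-L-1}$. For $s\in[0,1]$, put
$$\omega_s(y_k,y_l)=1-2^{-\max(k,l)},\qquad\omega_s(x,y_k)=1-s2^{-k},\qquad\omega_s(\cdot,x)=1 .$$
Both $\omega_0$ and $\omega_1$ are ultranetworks, and $\|\omega_s-\omega_{s'}\|=|s-s'|\sqrt{\sigma mL}$.

Suppose a lossless method $\mathcal R$ is $\Lambda$-Lipschitz on this segment. We may assume $\Lambda\le\sqrt L$. Write $u_s=\mathcal R\omega_s$ and $a_k(s)=2^k(1-u_s(x,y_k))$. Restricting the Lipschitz inequality to the row of $x$ shows that $a(s)$ is a path in $\mathbb R^L$ of Euclidean length at most $\Lambda\sqrt L$. It runs from $(0,\dots,0)$ to $(1,\dots,1)$.

We have $\|u_s-\omega_0\|\le L\sqrt{\sigma m}$, and each pair $(y_k,y_l)$ has measure at least $m^2$. So $u_s(y_k,y_l)$ is within $2^{-L-1}$ of $\omega_0(y_k,y_l)$. For $k<l$, the strong triangle inequality on $(x,y_k,y_l)$ then gives
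$$a_l(s)\ge\min\big(2^{l-k}a_k(s),\tfrac12\big).$$
Thus $a_k(s)\ge\frac14$ forces $a_l(s)\ge\frac12$ for all $l>k$. The sets $\{s:\frac14<a_k(s)<\frac12\}$ are therefore pairwise disjoint. The path has length at least $\frac14$ on each of them, so $\Lambda\sqrt L\ge L/4$. □

**Proof of Corollary 5.** Take $\mathcal R=\mathcal R^\gamma$ with $\gamma=0.98$. Pull both networks back to the support of an optimal coupling, where $\eta=2d_{\mathcal N,2}(X,Y)\le1$. The outputs lie in $[0,1]$, so Theorem 3 bounds the norm of their difference by
$$C\eta^{1-\gamma}+\mathbf P(A)^{1/2}\le C\big(\eta^{1-\gamma}+\eta^{\gamma^2/54}\big)\le C\eta^{1/57}.$$
Using the same coupling for the outputs proves the first claim. The second follows because $\mathcal S$ preserves ultranetworks, fixes symmetric ones, and is 2-Lipschitz in $\|\cdot\|$. □
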